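# How Many Policy Evaluations Does Resilient Constrained Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Resilient constrained reinforcement learning (RL) chooses a policy together with a relaxation of $m$ constraints, and pays a convex cost for the relaxation. Ding, Huan, and Ribeiro solve this problem with $O(1/\epsilon^2)$ exact policy evaluations. We ask how far any deterministic algorithm can improve on this. Let $H=1/(1-\gamma)$, $E=H\log|\mathcal A|$, and $\kappa=LmH^2/\epsilon$, where $L$ is the smoothness of the cost. In the worst case over finite state spaces, we prove that
$$\Omega\big(\min\{m,\ \kappa,\ (\kappa E^2)^{1/3}\}\big)$$
evaluations are necessary, even for a quadratic cost and known dynamics. With known dynamics, we match this bound up to logarithms of $\kappa E$. With unknown dynamics, $\tilde O(H(\kappa E^2)^{1/3})$ entropy-regularized evaluations suffice. Thus, when there are at least $6(T+1)$ constraints, the best rate in the number $T$ of evaluations is $T^{-3}$ up to logarithms. Our construction also strengthens the known deterministic lower bound for linear separability.

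## 1 INTRODUCTION

Constraint thresholds in RL are often fixed before anyone knows whether they can be met. Ding, Huan, and Ribeiro (2024) let the learner move the thresholds at a price, and call the optimal relaxation a *resilient equilibrium*. Their two primal-dual methods, ResPG-PD and ResOPG-PD, reach accuracy $\epsilon$ in $O(1/\epsilon^2)$ iterations, on average and in the last iterate respectively. They leave tighter rates open.

An iteration of either method learns two things: the utility values of one policy, and the action values of one priced combination of reward and utilities. We study the best that can be done with this information, whatever the update rule.

**Contribution.**

- We construct instances on which every deterministic algorithm with $T\le m/6-1$ evaluations has optimality gap $\Omega(LmH^2\min\{1/T,E^2/T^3\})$. A corresponding bound holds for the learned constraint specification (Theorem 1). The instances have exponentially many states in $E$.
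- We give an algorithm that needs $\tilde O((\kappa E^2)^{1/3})$ evaluations when the dynamics are known, and $\tilde O(H)$ times more otherwise (Theorem 2). For known dynamics, this settles the deterministic complexity jointly in $\epsilon,L,m,H$, and $\log|\mathcal A|$, up to logarithms (Corollary 2).
- We deduce that two-sided matrix-vector products cannot improve the order of the Perceptron's bound, for deterministic algorithms and unrestricted numbers of data points (Corollary 1).

**Related Work.** Resilience was studied in control by Chamon et al. (2020) and in supervised learning by Hounie et al. (2023). For fixed constraints, see the last-iterate methods of Ding et al. (2023) and Lu et al. (2026). Eliminating the relaxation leaves a smooth concave-utility MDP. There, Frank–Wolfe needs $O(\kappa)$ planning calls (Jaggi, 2013; Hazan et al., 2019), and smoothing with acceleration (Nesterov, 2005) needs $\tilde O(\sqrt{\kappa E})$. We know of no earlier lower bound for the resilient problem.

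The closest work concerns simplex-based matrix games. Kornowski and Shamir (2025) prove that $\tilde\Omega(\epsilon^{-2/3})$ matrix-vector products are necessary, and Karmarkar, O'Carroll, and Sidford (2026) match this. Wu and Fang (2026) study randomized lower bounds. Our exponent $1/3$ is the smooth counterpart of their $2/3$.

Those matching bounds hide powers of the logarithm of the number of pure strategies. In an MDP that logarithm becomes $E$, so these powers decide the polynomial dependence on the horizon. We start from the telescoping matrix of Kornowski and Shamir. Our new ingredient is a family of nested features, which produces the factor $E^2$.

Our algorithm borrows ball acceleration and damped steps from Carmon et al. (2020, 2022). It borrows anchors at dyadic lags and mistake-driven model updates from Karmarkar et al. (2026). Their method learns the payoff matrix, whereas ours uses only gradients of the dual function. It learns a Hessian online, as do Jiang and Mokhtari (2023), and we analyze it with the S-divergence (Sra, 2016).

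## 2 CONSTRAINED MDP AND POLICY EVALUATIONS

Consider a finite MDP $(\mathcal S,\mathcal A,P,\gamma,\rho)$ with $|\mathcal A|\ge2$, reward $r:\mathcal S\times\mathcal A\to[0,1]$, and utilities $g:\mathcal S\times\mathcal A\to[-1,1]^m$. We write $V^\pi$, $Q^\pi$, and $A^\pi$ for discounted values, action values, and advantages. Vector norms are Euclidean. The resilient problem is
$$\max_{\pi,\ \xi\in\mathbb R^m}\ V_r^\pi(\rho)-h(\xi)\quad\text{subject to}\quad V_g^\pi(\rho)\ge\xi. \tag{1}$$

**Assumption 1 (Relaxation Cost).** The cost $h:\mathbb R^m\to\mathbb R$ is convex with $L$-Lipschitz gradient. It is either coordinate-wise non-increasing or strongly convex.

Let $\bar h(y)=\min_{\xi\le y}h(\xi)$. As an infimal convolution of $h$ with a convex indicator, $\bar h$ is convex with $L$-Lipschitz gradient. Problem (1) amounts to maximizing
$$\Phi(\pi)=V_r^\pi(\rho)-\bar h(V_g^\pi(\rho)).$$
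Let $\Phi^\star$ be the maximum and $\xi^\star$ an optimal relaxation. A policy is *$\epsilon$-optimal* if $\Phi(\pi)\ge\Phi^\star-\epsilon$. Throughout,
$$H=\frac1{1-\gamma},\qquad E=H\log|\mathcal A|,\qquad \kappa=\frac{LmH^2}{\epsilon}.$$

**Definition 1 (Round).** In one round, an algorithm submits a policy $\pi$, prices $\lambda\in\mathbb R^m$, and a bonus $b:\mathcal S\times\mathcal A\to\mathbb R$. It receives $V_g^\pi(\rho)$ and the table $Q^\pi_{r+\lambda^\top g+b}$.

The algorithm knows $\mathcal S,\mathcal A,\gamma$, and $h$. With *known dynamics* it also knows $P$ and $\rho$. Computation between rounds is free. The bonus allows entropy regularization.

An iteration of ResPG-PD or ResOPG-PD is one round with $b=0$, provided its projection sets are known boxes. Ding et al. (2024) project onto the set of feasible relaxations. That set cannot be supplied for free: when $r=0$ and $h(\xi)=\alpha\|\xi\|^2$, projecting the origin onto it already gives $\xi^\star$.

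## 3 LIMITS OF RESILIENT POLICY SEARCH

### 3.1 Lower Bound

**Theorem 1 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $\gamma\in[0,1)$, $|\mathcal A|\ge2$, $\alpha>0$, $T\ge1$, and $m\ge6(T+1)$. Take $r=0$ and $h(\xi)=\alpha\|\xi\|^2$. There are $(\mathcal S,P,\rho)$ such that, for every deterministic $T$-round algorithm with known dynamics, some $g$ forces its output $(\hat\pi,\hat\xi)$ to satisfy
$$\Phi^\star-\Phi(\hat\pi)\ \ge\ c\,\alpha mH^2\min\Big\{\frac1T,\frac{E^2}{T^3}\Big\},\qquad
\|\hat\xi-\xi^\star\|^2\ \ge\ c\,mH^2\min\Big\{\frac1T,\frac{E^2}{T^3}\Big\}.$$

Theorem 1 uses the cost from the experiments of Ding et al. (2024); see Appendix A.2 for proof. It shows that no rate better than $1/T$ is possible during the first $E$ rounds, and none better than $T^{-3}$ afterwards. Some restriction on $m$ is unavoidable, because $m+1$ rounds reveal $r$ and $g$ when the dynamics are known.

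### 3.2 Nested Features

Fix integers $T,K\ge1$. Put $n=2T+1$, $q=\lceil n/K\rceil$, and $c_0=1/(2q)$. Let $\mathcal S_0$ consist of $q$ blocks of $2K(T+1)$ *starts*. A *leaf* is an element of $\mathcal L=\mathcal S_0\times\{0,1\}^K$.

**Lemma 1 (Hidden Matrix).** Let $m\ge6(T+1)$. Suppose a deterministic algorithm makes $T$ queries $(p,\lambda)\mapsto(Gp,G^\top\lambda)$ to a matrix $G\in\mathbb R^{m\times\mathcal L}$ and then outputs $(\hat p,\hat\lambda)$. There is a matrix
$$G=\sum_{i=0}^{n}u_i(w_{i+1}-w_i)^\top,\qquad w_0\equiv c_0,\quad w_{n+1}\equiv0,$$
for which the following hold.

1. The $u_i\in[-1,1]^m$ are orthogonal to each other and to $\mathbf 1$, and $\|u_i\|^2=m/2$.
2. At every leaf, $\sum_i|w_{i+1}-w_i|\le5$.
3. For $T+1\le i\le n$, we have $u_i^\top\hat\lambda=0$ and $w_i^\top\hat p=0$.
4. For any $c_0\ge x_1\ge\dots\ge x_n\ge0$, some distribution $p$ on $\mathcal L$ with uniform marginal on $\mathcal S_0$ has $w_i^\top p=x_i$ for $1\le i\le n$.

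Each feature $w_i$ tests one more bit of a secret word, and each round reveals one feature; see Appendix A.1. A leaf can satisfy $K$ consecutive features while the sum in item 2 stays bounded. This allows $c_0$ to have order $\min\{1,K/T\}$ instead of $1/T$. In an MDP, the agent can write $K\asymp E$ bits before discounting matters.

**Corollary 1 (Linear Separability).** Let $1\le K\le T$ and $m\ge6(T+1)$. For every deterministic algorithm using $T$ two-sided products with the data matrix, there are at most $16T^22^K$ points in the unit ball of $\mathbb R^m$ such that:

- some unit vector has inner product at least $K/(80T^{3/2})$ with every point;
- the algorithm's output has non-positive inner product with some point.

See Appendix A.3. With $\nu$ points, $T^3\le\nu\le2^T$, and $T$ large, this margin has order $T^{-3/2}\log\nu$. Theorem 5.1 of Kornowski and Shamir (2025) gives order $T^{-3/2}/\sqrt{\log(\nu m)}$. At $K=T$ our margin has order $T^{-1/2}$, which matches the Perceptron.

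## 4 RESILIENT POLICY LEARNING AT THE OPTIMAL RATE

**Theorem 2 (Upper Bound).** Let Assumption 1 hold and $\kappa\ge1$. A deterministic algorithm returns a feasible pair $(\pi,\xi)$ for (1) with objective at least $\Phi^\star-\epsilon$, using

1. $\tilde O((\kappa E^2)^{1/3})$ rounds with known dynamics;
2. $\tilde O(H(\kappa E^2)^{1/3})$ rounds with unknown dynamics.

Here $\tilde O$ hides powers of $\log(2+\kappa E)$. In item 2 it also hides $\log\big(2+m(1+\|\nabla\bar h(0)\|)/\epsilon\big)$.

Theorem 2 has no dependence on $|\mathcal S|$ or $\min_s\rho(s)$; see Appendix B.5 for proof. If $h$ is $\sigma$-strongly convex, then (1), written in occupancy measures, is strongly concave in $\xi$. Hence $\|\xi-\xi^\star\|^2\le2\epsilon/\sigma$.

**Corollary 2 (Complexity).** Let $m\ge12$, and let $\kappa$ exceed an absolute constant. With known dynamics, the optimal deterministic number of rounds for finding an $\epsilon$-optimal policy is
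$$\tilde\Theta\big(\min\{m,\ \kappa,\ (\kappa E^2)^{1/3}\}\big).$$
The worst case is over all finite MDPs and costs with the given $m,\gamma,|\mathcal A|,L$.

See Appendix B.6. The accelerated bound $\sqrt{\kappa E}$ is a weighted geometric mean of the last two terms. It matches their minimum only when $\kappa\asymp E$.

### 4.1 A Smooth Dual Problem

Divide $r$ and $h$ by $\epsilon$, and divide $g$ and $\xi$ by $H\sqrt m$. In these units the target accuracy is $1$, $\|g(s,a)\|\le1/H$, and $\nabla\bar h$ is $\kappa$-Lipschitz. Define
$$\hat h(y)=\bar h(y)+\tfrac14\|y\|^2,\qquad \psi(\lambda)=\max_y\{-\hat h(y)-\lambda^\top y\}.$$
The known function $\psi$ is $2$-smooth and $1/(2\kappa)$-strongly convex.

An *episode* starts from $\rho$ and stops after each action with probability $1-\gamma$. Let $\mathbb P_\pi$ be its law under $\pi$. For a temperature $\tau>0$, put
$$f(\lambda)=\max_\pi\big\{V^\pi_{r+\lambda^\top g}(\rho)-\tau\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\rm unif})\big\},\qquad F=f+\psi .$$
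The divergence from the uniform policy lies in $[0,E]$. Let $\pi_\lambda$ be the soft-optimal policy and $\mathbb P_\lambda$ its law. Write
$$\Sigma(\lambda)=\tau\nabla^2f(\lambda),\qquad \mathsf d^2(\lambda,\lambda')=\sum_{\text{episodes}}\big(\sqrt{\mathbb P_\lambda}-\sqrt{\mathbb P_{\lambda'}}\big)^2 .$$

**Lemma 2 (Soft Value).** For any initial distribution, $\nabla f(\lambda)=V_g^{\pi_\lambda}(\rho)$, $\Sigma(\lambda)\succeq0$, and $\operatorname{tr}\Sigma(\lambda)\le2$. Moreover,
$$f(\lambda')-f(\lambda)-\nabla f(\lambda)^\top(\lambda'-\lambda)=\tau\,\mathrm{KL}(\mathbb P_\lambda\|\mathbb P_{\lambda'})\ge\tau\,\mathsf d^2(\lambda,\lambda').$$

**Lemma 3 (Curvature Comparison).** There is an absolute constant $C_0$ such that, for all integers $\ell\ge1$ and all $\eta\in(0,1]$:

1. $\Sigma(\lambda')\preceq(1+\eta)\Sigma(\lambda)+W$ for some $W\succeq0$ with $\operatorname{tr}W\le C_0\ell^2\big(\mathsf d^2(\lambda,\lambda')/\eta^2+2^{-\ell}\big)$.
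2. If $\|\lambda-\lambda'\|\le\tau/(10\ell)$, then $\Sigma(\lambda')\preceq2\Sigma(\lambda)+C_0\ell^22^{-\ell}I$.

Neither bound loses a factor of $H$, which is what makes the horizon dependence sharp. See Appendices B.1–B.2.

### 4.2 Resilient Quasi-Newton Method

The method runs in stages. A stage receives a point $x_0$ and a number $\delta\le\kappa$ with $F(x_0)-\min F\le\delta$, at temperature $\tau=\max\{\delta,1\}/(4E)$.

Let $\ell$ be the least positive integer with $2\kappa EC_0\ell^22^{-\ell}\le1$. Let $N=2^J$ be the least power of two with $N^3\ge2^{26}(J+3)^3\ell^2\kappa E^2$, so that $N=\tilde O((\kappa E^2)^{1/3})$. Set
$$a=\frac{8(J+3)}N,\qquad\mu=\frac1{2\kappa a^2},\qquad\varrho=\frac\tau{20\ell},\qquad\omega_j=\frac{2^{-j}}{2-2^{-J}}\quad(0\le j\le J).$$
Since $1/\tau\le4E$ and $\delta/\tau^2\le16E^2$, substitution gives
$$a\le\frac12,\qquad\frac1{\tau\mu}\le\min\{N,2\kappa E\},\qquad\frac\delta{\tau^2\mu}\le N,\qquad\frac{\delta}{\mu\varrho^2}\le\frac N{64(J+3)}.\tag{2}$$
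A tolerance $\zeta$ and a starting level $\theta_{\min}$ are fixed in Appendix B.3.

**Algorithm 1 (One Stage).** Set $v_0=x_0$, and $x_t=x_0$ for $t<0$. For $t=1,\dots,N$:

1. Set $\bar x_t=\sum_j\omega_jx_{t-2^j}$ and $z_t=(1-a)\bar x_t+av_{t-1}$.
2. For $\theta=\theta_{\min},2\theta_{\min},\dots,1$, find $y$ with $\|y-z_t\|\le\varrho$ that is within $\zeta$ of the minimizer of $\theta F+\frac\mu2\|\cdot-z_t\|^2$. Stop once $\theta=1$ or $\|y-z_t\|\ge\varrho/4$. Call the last pair $(\theta_t,y_t)$.
3. Set $x_t=(1-\theta_t)\bar x_t+\theta_ty_t$ and $v_t=v_{t-1}-(z_t-y_t)/a$.

Return $\sum_t\theta_t\bar x_t/\sum_t\theta_t$.

**Lemma 4 (Progress and Movement).** The returned point has gap at most $\delta/4$, and
$$\sum_{t=1}^N\Big(\theta_t\,\mathsf d^2(x_t,y_t)+\sum_{j=0}^J2^{-j}\mathsf d^2(x_{t-2^j},x_t)\Big)\le\frac{9(J+3)\delta}\tau.\tag{3}$$

**Lemma 5 (Cost of a Stage).** If $1/\delta\le\mathrm{poly}(\kappa E)$, a stage can be run with $\tilde O(N)$ evaluations of $\nabla f$, each to accuracy $1/\mathrm{poly}(\kappa E)$.

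By (3), the episode law moves little at every time scale. Lemma 3 turns this into Hessian changes of total rank $\tilde O(N)$, which a preconditioner can track. See Appendices B.3–B.4.

## 5 CONCLUDING REMARKS

With many constraints, the exponent $2$ in the iteration complexity of resilient constrained RL can be lowered to $1/3$, and no deterministic algorithm lowers it further. With known dynamics, the term $(\kappa E^2)^{1/3}$ has the sharp horizon dependence $H^{4/3}$.

We do not know whether the extra factor $H$ for unknown dynamics is necessary, or whether Theorem 1 extends to randomized algorithms. Our bounds count evaluations and do not address running time or sampling.

# Supplementary Materials

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Let $(p_t,\lambda_t)$ be the $t$-th query, and treat the output as query $T+1$. Choose $u_0$ at the outset, $(u_t,w_t)$ just after query $t$, and the remaining vectors at the end. We enforce
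$$u_i^\top\lambda_t=0,\qquad w_i^\top p_t=0\qquad\text{for }1\le t\le\min\{i,T+1\}.\tag{4}$$
By (4), only the summands $i<t$ of $G$ contribute to $Gp_t$ and $G^\top\lambda_t$. These involve only vectors already chosen. So every answer is consistent with the final matrix, and item 3 holds.

*The vectors $u_i$.* Orthogonality to $\mathbf1$, to the earlier $u$'s, and to the queries imposes at most $3T+3\le m/2$ equations. Lemma 6 gives a solution in $[-1,1]^m$ with squared norm at least $m/2$. Scaling it down proves item 1.

*The features $w_i$.* Write $i=(j-1)K+d$ with $1\le d\le K$. Feature $i$ is supported on block $j$. Just before it is chosen, some starts in that block are *live*, and each live start has a secret word of length $d-1$. At $d=1$ all starts in the block are live.

For $v\in[-1,1]^{\text{live starts}}$, define
$$w_i(s,\sigma)=\begin{cases}v(s)(2\sigma_d-1)&\text{if $s$ is live and $\sigma$ begins with its secret word},\\0&\text{otherwise}.\end{cases}$$
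Condition (4) imposes at most $T+1$ homogeneous equations on $v$. By Lemma 6, we can satisfy them with $|v(s)|=1$ at all but $T+1$ starts. The starts with $|v(s)|<1$ cease to be live. For the others, append to the secret word the bit that makes $w_i=1$. Each block loses at most $K(T+1)$ starts in total, so at least half survive.

At any leaf, $(w_1,\dots,w_n)$ has the form $(0,\dots,0,1,\dots,1,z,0,\dots,0)$ with $|z|\le1$, where any run may be empty. Since $w_0\le1/2$, item 2 follows.

For item 4, select in each block exactly half of the starts, all of them survivors. They have total mass $c_0$. At a selected start in block $j$, draw a length $\Lambda$ with
$$\Pr(\Lambda\ge d)=x_{(j-1)K+d}/c_0\qquad(1\le d\le K),$$
where $x_i=0$ for $i>n$. Write the first $\Lambda$ secret bits, followed by independent fair bits. At all other starts, write only fair bits. A feature has conditional mean zero when the bit it tests is fair, and equals $1$ otherwise. Hence $w_i^\top p=x_i$. ∎

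### A.2 Proof of Theorem 1

Let $k=\lceil H/2\rceil$ and $K=k\lfloor\log_2|\mathcal A|\rfloor\ge E/4$. Fix a surjection from $\mathcal A$ onto words of length $K/k$, and let $\rho$ be uniform on $\mathcal S_0$.

A state records its start and the bits written so far. Each of the first $k$ actions appends its word, after which the state is an absorbing leaf. A policy induces a distribution $p^\pi$ on leaves. Since the states form a forest, every distribution with uniform marginal on $\mathcal S_0$ is induced by a stationary policy.

Set $g=-\frac12\mathbf1$ for the first $k-1$ actions. From the $k$-th action on, set $g=-\frac12\mathbf1+\frac1{10}G_{\rm leaf}$, where $G_{\rm leaf}$ is the column of the leaf reached. Then
$$V_g^\pi(\rho)=-\frac H2\mathbf1+\beta Gp^\pi,\qquad\beta=\frac{\gamma^{k-1}H}{10}\ge\frac H{20},$$
by Bernoulli's inequality. A round can be answered from $Gp^\pi$ and $G^\top\lambda$. So Lemma 1 applies with $(\hat p,\hat\lambda)=(p^{\hat\pi},\hat\xi)$. Its first two items give $g\in[-1,0]^m$.

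Since $V_g^\pi(\rho)\le0$, the best relaxation for $\pi$ is $\xi=V_g^\pi(\rho)$. Put $x_i=w_i^\top p^\pi$, so that $x_0=c_0$ and $x_{n+1}=0$. By orthogonality,
$$-\Phi(\pi)=\frac{\alpha mH^2}4+\frac{\alpha\beta^2m}2\sum_{i=0}^n(x_{i+1}-x_i)^2 .$$
The sum is at least $c_0^2/(n+1)$, with equality exactly when all increments are equal. Item 4 shows that this is attained. As $n+1=2(T+1)$,
$$\xi^\star=-\frac H2\mathbf1-\frac{\beta c_0}{2(T+1)}\sum_{i=0}^nu_i .$$

For $\hat\pi$, item 3 gives $x_{T+1}=0$, so the sum of squared increments is at least $c_0^2/(T+1)$. Also, $\hat\xi$ is orthogonal to the $T+1$ vectors $u_{T+1},\dots,u_n$. Therefore
$$\Phi^\star-\Phi(\hat\pi)\ge\frac{\alpha\beta^2mc_0^2}{4(T+1)},\qquad\|\hat\xi-\xi^\star\|^2\ge\frac{\beta^2mc_0^2}{8(T+1)} .$$
Finally, $q\le2\max\{1,3T/K\}$ gives $c_0\ge\min\{1,E/T\}/48$. ∎

### A.3 Proof of Corollary 1

Take as points the columns of $-G/(5\sqrt{m/2})$. They lie in the unit ball by items 1 and 2 of Lemma 1. Since $qK\le4T$, there are at most $16T^22^K$ of them, and $c_0\ge K/(8T)$.

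By telescoping, each point has inner product $c_0/(5\sqrt{n+1})\ge K/(80T^{3/2})$ with the unit vector along $\sum_iu_i$.

Item 4 with all $x_i=c_0$ gives a distribution $p$ with $Gp=-c_0u_n$. This vector is orthogonal to the output $\hat\lambda$. Hence some point has non-positive inner product with $\hat\lambda$. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 2

The soft value $U_\lambda$ is the fixed point of the smooth contraction
$$U(s)\mapsto\tau\log\Big(|\mathcal A|^{-1}\sum_a\exp\big((r+\lambda^\top g+\gamma PU)(s,a)/\tau\big)\Big).$$
It is smooth in $\lambda$ by the implicit function theorem. The soft-optimal policy satisfies
$$\tau\log(|\mathcal A|\pi_\lambda(a|s))=(r+\lambda^\top g+\gamma PU_\lambda)(s,a)-U_\lambda(s).\tag{5}$$
Summing (5) along an episode shows that any $\pi$ has regularized value $U_\lambda(\rho)-\tau\mathrm{KL}(\mathbb P_\pi\|\mathbb P_\lambda)$. Thus $f(\lambda)=U_\lambda(\rho)$.

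Differentiating the fixed-point equation gives $\nabla U_\lambda=V_g^{\pi_\lambda}$. Evaluating $\pi_\lambda$ at prices $\lambda'$ now gives the KL identity. The bound $\mathrm{KL}\ge\mathsf d^2$ is standard.

By (5), $\tau\nabla\log\pi_\lambda=A_g^{\pi_\lambda}$. A second differentiation gives $\Sigma(\lambda)=\mathbb E_\lambda\sum_tA_tA_t^\top$, where $A_t=A_g^{\pi_\lambda}(s_t,a_t)$.

Let $R=\sum_tg(s_t,a_t)$ be the episode's return. Write $V=V_g^{\pi_\lambda}$, with $V=0$ after stopping. Telescoping gives
$$R=V(s_0)+Z+\sum_t\Delta_t,\qquad Z=\sum_tA_t,\qquad\Delta_t=V(s_{t+1})-\gamma PV(s_t,a_t).\tag{6}$$
The $A_t$ and $\Delta_t$ are martingale differences for the action draws and the transitions, respectively. So the three parts of (6) are orthogonal, and $\Sigma(\lambda)=\mathbb E_\lambda ZZ^\top$. The episode length is geometric with second moment at most $2H^2$. Hence $\operatorname{tr}\Sigma(\lambda)\le\mathbb E\|R\|^2\le2$. ∎

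### B.2 Proof of Lemma 3

We use the following consequence of the strong Markov property. Suppose a sum of functions of $(s_t,a_t,s_{t+1})$ has increments of norm at most $b_1$. Suppose that, from every start state, its partial sums ever exceed $b_2$ with probability at most $1/2$. Then they ever exceed $\ell(b_1+b_2)$ with probability at most $2^{-\ell}$. This *restart bound* holds both in norm and for one-sided real sums.

Unprimed objects belong to $\lambda$, and primed objects to $\lambda'$. From every start state, (6) gives $\mathbb E\|\sum_t\Delta_t\|^2\le2$. Also $\|\Delta_t\|\le2$. By Doob's maximal inequality and the restart bound, the partial sums of $\Delta_t$ ever exceed $4\ell$ in norm with $\mathbb P$-probability at most $2^{-\ell}$.

Let $X$ be this sum stopped at the first such time, and let $Y=R-V(s_0)-X$. Then $Y=Z$ if the threshold is never crossed, and always
$$\|Y\|\le\text{length}/H+4\ell+3 .$$
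The $\Delta_t$ remain transition martingale differences under every policy. So, by (6) for $\lambda'$, the variable $Y-Z'$ is orthogonal to $Z'$ under $\mathbb P'$. This gives $\Sigma(\lambda')\preceq\mathbb E'YY^\top$.

Let $\mathcal G$ be the event that the threshold is never crossed and $\mathbb P'\le(1+\eta)\mathbb P$. Then $\mathbb E'[YY^\top1_{\mathcal G}]\preceq(1+\eta)\Sigma(\lambda)$. Put
$$W=\mathbb E'[YY^\top1_{\mathcal G^c}],\qquad p=\mathbb P'\{\mathbb P'>(1+\eta)\mathbb P\}.$$
We have $\mathbb P'(\mathcal G^c)\le p+2\cdot2^{-\ell}$. By the geometric tail, episodes longer than $H\ell$ contribute $O(\ell^2e^{-\ell})$ to $\mathbb E'\|Y\|^2$. On the others, $\|Y\|\le8\ell$. Thus $\operatorname{tr}W=O(\ell^2(p+2^{-\ell}))$.

For item 1, on the event defining $p$ we have $\sqrt{\mathbb P'}-\sqrt{\mathbb P}\ge\frac\eta4\sqrt{\mathbb P'}$. Hence $p\le16\,\mathsf d^2/\eta^2$.

For item 2, take $\eta=1$ and $\upsilon=1/(5\ell)$. Each $U_\lambda(s)$ is $1$-Lipschitz in $\lambda$, so (5) gives
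$$|\log(\pi'/\pi)|\le2\|\lambda-\lambda'\|/\tau\le\upsilon .$$
From every start state, Lemma 2 gives $\mathrm{KL}\le\|\lambda-\lambda'\|^2/\tau^2\le\upsilon^2/4$. By Pinsker's inequality, the total variation distance is at most $\upsilon/2$.

Let $\mathcal B$ be the event that the running log-likelihood ratio ever exceeds $2\upsilon$. Then $\mathbb P(\mathcal B)\le e^{-2\upsilon}\mathbb P'(\mathcal B)$, so
$$\mathbb P'(\mathcal B)\le\frac{\upsilon/2}{1-e^{-2\upsilon}}\le\frac12 .$$
Since $3\ell\upsilon<\log2$, the restart bound gives $p\le2^{-\ell}$. ∎

### B.3 Proof of Lemma 4

Let $x^\star$ minimize $F$, and shift $F$ so that $F(x^\star)=0$. The function $F$ is $L_F$-smooth with $L_F=2+8E$. Strong convexity gives $\|x_0-x^\star\|^2\le4\kappa\delta$.

By induction, all points of step $t$ lie within $t\varrho/a$ of $x_0$. They therefore lie within $R_0=2\sqrt{\kappa\delta}+N\varrho/a$ of $x^\star$. Set
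$$\zeta=\min\Big\{\frac\varrho4,\ \frac\delta{N(L_F+\mu)R_0}\Big\}.$$
Let $\theta_{\min}\le1$ be the largest power of two with $\theta_{\min}L_FR_0\le\mu\varrho$.

*The exact minimizers lie in the ball.* Let $d(\theta)$ be $z_t$ minus the exact minimizer at level $\theta$. Then $\|d(\theta_{\min})\|\le\theta_{\min}\|\nabla F(z_t)\|/\mu\le\varrho$. Monotonicity of $\nabla F$ gives
$$\langle d(\theta)-d(2\theta)/2,\ d(2\theta)-d(\theta)\rangle\ge0,$$
and Cauchy–Schwarz then gives $\|d(2\theta)\|\le2\|d(\theta)\|$. The search continues only if $\|d(\theta)\|\le\varrho/4+\zeta\le\varrho/2$. So every level visited has $\|d(\theta)\|\le\varrho$.

*One step.* Let $D(x,y)=F(x)-F(y)-\nabla F(y)^\top(x-y)$. By Lemma 2, $D\ge\tau\mathsf d^2$. Put $\bar F_t=\sum_j\omega_jF(x_{t-2^j})$ and $d_t=z_t-y_t$. Since $x_t$ is a barycenter,
$$F(x_t)=(1-\theta_t)\bar F_t+\theta_tF(y_t)-(1-\theta_t)\sum_j\omega_jD(x_{t-2^j},x_t)-\theta_tD(y_t,x_t).$$
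Next, $y_t-(1-a)\bar x_t-ax^\star=a(v_t-x^\star)$. Expanding around $y_t$ gives
$$F(y_t)\le(1-a)\bar F_t+a\nabla F(y_t)^\top(v_t-x^\star)-(1-a)\sum_j\omega_jD(x_{t-2^j},y_t).$$
Substitute the second display into the first. Let $\mathcal D_t\ge0$ be the sum of the three resulting divergence terms.

We have $\|\theta_t\nabla F(y_t)-\mu d_t\|\le(L_F+\mu)\zeta$ and $d_t=a(v_{t-1}-v_t)$. Hence
$$F(x_t)+\mathcal D_t+\frac\mu2\|d_t\|^2\le(1-a\theta_t)\bar F_t+\frac{\mu a^2}2\big(\|v_{t-1}-x^\star\|^2-\|v_t-x^\star\|^2\big)+\frac\delta N .$$

*Summation.* Since $F\ge0$, we have $\sum_t(\bar F_t-F(x_t))\le\delta\sum_j\omega_j2^j\le(J+1)\delta$. Also $\frac{\mu a^2}2\|v_0-x^\star\|^2\le\delta$. Therefore
$$a\sum_t\theta_t\bar F_t+\frac\mu2\sum_t\|d_t\|^2+\sum_t\mathcal D_t\le(J+3)\delta.\tag{7}$$
A step with $\theta_t<1$ has $\|d_t\|\ge\varrho/4$. By (7) and (2), there are at most $N/2$ such steps. Thus $\sum_t\theta_t\ge N/2$, and by convexity the output has gap at most $2(J+3)\delta/(aN)=\delta/4$.

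For any $x$, the triangle inequality gives
$$\mathsf d^2(x,x_t)\le(1-\theta_t)\mathsf d^2(x,x_t)+2\theta_t\mathsf d^2(x,y_t)+2\theta_t\mathsf d^2(y_t,x_t).$$
Hence $\tau\sum_j\omega_j\mathsf d^2(x_{t-2^j},x_t)\le4\mathcal D_t$. Also $\tau\theta_t\mathsf d^2(x_t,y_t)\le\mathcal D_t$ and $2^{-j}\le2\omega_j$. Now (7) gives (3). ∎

### B.4 Proof of Lemma 5

Both $1/\zeta$ and $1/\theta_{\min}$ are polynomial in $\kappa E$. So there are $\tilde O(1)$ levels, and it suffices to treat one level $\theta$.

Write $X\approx_cY$ for $X/c\preceq Y\preceq cX$. Put
$$M(x)=I+\frac{\theta\,\Sigma(x)}{\tau\mu},\qquad\chi=1+4\kappa E.$$
By (2), $I\preceq M(x)\preceq\chi I$. By Lemma 3(2) and the choice of $\ell$, we have $M(x)\approx_2M(x')$ whenever $\|x-x'\|\le2\varrho$.

**The solver.** A call with center $z$ minimizes $\varphi+\tilde\psi$. Here $\varphi=\theta f/\mu+\frac12\|\cdot-z\|^2$ has Hessian $M$, and $\tilde\psi$ is $\theta\psi/\mu$ plus the indicator of the ball of radius $\varrho$ around $z$. By Appendix B.3, the indicator does not change the minimizer.

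Let $\zeta'=\zeta/(150\chi)$, and let $\hat\nabla(x)$ be a stored estimate of $\nabla\varphi(x)$ with error at most $\zeta'/4$. The level keeps a matrix $B$ across calls, initially $I$. To *shrink* a positive definite matrix $X$ along $s$ means replacing it by
$$X-\frac{Xss^\top X}{2s^\top Xs},$$
which is again positive definite. An *attempt* starts at $x=z$ and repeats the following steps.

1. Compute $x^+=\arg\min_u\{\hat\nabla(x)^\top u+12\|u-x\|_B^2+\tilde\psi(u)\}$ and $s=x^+-x$. If $\|s\|\le\zeta'$, return $x^+$.
2. Put $w=\hat\nabla(x^+)-\hat\nabla(x)$. If $s^\top Bs>24s^\top w$, shrink $B$ along $s$ and start a new attempt.
3. If $w^\top B^{-1}w>24s^\top w$, shrink $B^{-1}$ along $w$ and start a new attempt. Otherwise set $x=x^+$.

Before each attempt, repeatedly shrink $B$ along an eigenvector with eigenvalue above $6\chi$, or $B^{-1}$ along one with eigenvalue above $6$, until neither exists.

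If both tests pass, nonexpansiveness of the proximal map in the $B$-norm bounds the next displacement $s^+$ by
$$\|s^+\|_B^2\le\|s-B^{-1}w/24\|_B^2\le\|s\|_B^2-s^\top w/24\le(1-24^{-2})\|s\|_B^2 .$$
So each attempt uses $\tilde O(1)$ gradients.

At a returned point, the optimality condition of step 1 gives a subgradient of $\varphi+\tilde\psi$ with norm at most $(\chi+\frac14+144\chi)\zeta'\le\zeta$. By $1$-strong convexity, that point is within $\zeta$ of the minimizer. It remains to count shrinks.

**Each shrink lowers a potential.** Call $C$ a *comparator* for a call if $I/2\preceq C\preceq2\chi I$ and $C\approx_4M(x)$ throughout its ball.

In steps 2 and 3, $w=\bar Ms+e$, where $\bar M\succeq I$ is the average Hessian on the segment and $\|e\|\le\|s\|/2$. A scaled reflection of norm at most $1/2$ maps $s$ to $e$. So $w=\hat Ms$ for a symmetric $\hat M\approx_8C$. It follows that
$$s^\top Cs\le8s^\top w,\qquad w^\top C^{-1}w\le8s^\top w .$$
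Thus every shrink of $B$ has $s^\top Bs>3s^\top Cs$, and every shrink of $B^{-1}$ has $w^\top B^{-1}w>3w^\top C^{-1}w$. The eigenvector shrinks satisfy these inequalities too.

Consider the S-divergence
$$S(B,C)=\log\det\frac{B+C}2-\frac12\log\det B-\frac12\log\det C .$$
It is nonnegative by concavity of $\log\det$, and it equals $S(B^{-1},C^{-1})$. A shrink of $B$ halves $\det B$. By the determinant lemma and Cauchy–Schwarz, it multiplies $\det(B+C)$ by
$$1-\frac{s^\top B(B+C)^{-1}Bs}{2s^\top Bs}\le1-\frac{s^\top Bs}{2s^\top(B+C)s}\le\frac58 .$$
So each shrink, of either kind, lowers $S$ by at least $\frac12\log\frac{32}{25}>\frac1{10}$. In particular, every call terminates, since $M(z)$ is a comparator.

Now suppose $C$ and $C'$ both lie between $I/2$ and $2\chi I$ and differ by rank $k$. Each of the pairs $(C',C)$ and $(B+C',B+C)$ has at most $k$ generalized eigenvalues different from $1$. All of them lie in $[1/(4\chi),4\chi]$. Hence
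$$S(B,C')\le S(B,C)+\tfrac32k\log(4\chi).\tag{8}$$
It therefore suffices to find comparators for all calls, starting from $I$, whose changes have total rank $\tilde O(N)$. They are used only in the analysis and may depend on the whole run.

**Constructing the comparators.** Take $\eta=1/(4(J+3))$. Apply Lemma 3(1) in both directions, add the two matrices $W$, and use Lemma 7. This turns any $C\approx_cM(x)$ into some $C'\approx_{c(1+2\eta)}M(x')$ with
$$\operatorname{rank}(C'-C)=\tilde O\Big(1+\frac{\theta\,\mathsf d^2(x,x')}{\tau\mu}\Big).\tag{9}$$
We call this a *transport* from $x$ to $x'$. Lemma 7 with $W=M(x_0)-I$ also turns $I$ into a matrix $C^{(0)}\approx_{1+2\eta}M(x_0)$. This change has rank $\tilde O(N)$ by (2).

For an offset $o\in\{0,\dots,N-1\}$, let $2^{j(t)}$ be the largest power of two dividing $t+o$. Then $j(t)\le J$. For uniformly random $o$, we have $\Pr(j(t)=j)\le2^{-j}$. By (3), some offset satisfies
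$$\sum_{t=1}^N\mathsf d^2(x_{t-2^{j(t)}},x_t)\le9(J+3)\delta/\tau .$$
Fix this offset. Make $t-2^{j(t)}$ the parent of $t$, identifying all non-positive indices with the root $0$.

Passing to a parent removes one binary digit $1$ from $t+o$, so the tree has depth at most $J+1$. The subtree of $t$ is the interval $[t,t+2^{j(t)})\cap[1,N]$. Hence the walk that visits $0,1,\dots,N$ in order crosses each edge at most twice.

Define $C^{(t)}$ by transport from the parent of $t$. By (9) and (2), the changes along the walk have total rank $\tilde O(N)$.

If step $t$ calls level $\theta$, then $\theta\le\theta_t$. For that call, transport $C^{(t)}$ from $x_t$ to $y_t$, and undo the change afterwards. By (9), the first term of (3), and (2), these changes also have total rank $\tilde O(N)$.

Every matrix is obtained from $I$ by at most $J+3$ applications of Lemma 7, and $(1+2\eta)^{J+3}<2$. So all of them lie between $I/2$ and $2\chi I$. The one used at step $t$ is within a factor $2$ of $M(y_t)$. Since $y_t$ is in the ball around $z_t$, it is a comparator.

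The potential starts at $S(I,I)=0$ and stays nonnegative. By (8), there are $\tilde O(N)$ shrinks, and hence $\tilde O(N)$ attempts. ∎

### B.5 Proof of Theorem 2

*Stages.* Start at $\lambda_0=-\nabla\bar h(0)$, the minimizer of $\psi$. Since $f$ is $1$-Lipschitz, the initial gap is at most $\max_d\{d-d^2/(4\kappa)\}=\kappa$.

Run stages with $\delta=\kappa,\kappa/2,\kappa/4,\dots$. Lowering the temperature from $\tau$ to its next value $\tau'$ raises $F$ pointwise by between $0$ and $(\tau-\tau')E\le\delta/8$. By Lemma 4, the next stage therefore starts with gap at most $\delta/2$.

After $\tilde O(1)$ stages, $\tau=1/(4E)$ and we hold a point $\lambda$ with gap at most $1/(8\kappa L_F)$. Thus $\|\nabla F(\lambda)\|^2\le1/(4\kappa)$. By Lemma 5, we have used $\tilde O((\kappa E^2)^{1/3})$ gradients.

*Recovering a policy.* Let $y=V_g^{\pi_\lambda}(\rho)$ and $y'=-\nabla\psi(\lambda)$. Then $\nabla\hat h(y')=-\lambda$ and $y-y'=\nabla F(\lambda)$. Since $\hat h\ge\bar h$ and $\hat h$ is $2\kappa$-smooth,
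$$\Phi(\pi_\lambda)\ge V_r^{\pi_\lambda}(\rho)+\lambda^\top y+\psi(\lambda)-\kappa\|y-y'\|^2\ge F(\lambda)-\tfrac14 .$$
For every $\pi$, the definitions of $f$ and $\psi$ give
$$F(\lambda)\ge V_r^\pi(\rho)-\hat h(V_g^\pi(\rho))-\tau E\ge\Phi(\pi)-\tfrac12 .$$
So $\pi_\lambda$ is $3/4$-optimal. One further round gives the utility values of the output policy, and hence its best feasible relaxation.

*Known dynamics.* One round gives $Q^\pi_{r+\lambda^\top g}$, from which the Bellman equation recovers $r+\lambda^\top g$. We then compute $\pi_\lambda$, and a second round gives $\nabla f(\lambda)$. This proves item 1.

*Unknown dynamics.* Use soft policy iteration from the uniform policy. A round with $b=-\tau\log(|\mathcal A|\pi)$ reveals $r+\lambda^\top g+\gamma PU^\pi$, where $U^\pi$ is the regularized value. Let $\pi^+$ be the softmax of this table at temperature $\tau$.

Let $\mathcal T$ be the soft Bellman operator. Monotonicity gives $U_\lambda\ge U^{\pi^+}\ge\mathcal TU^\pi$. So the sup-norm error contracts by $\gamma$ in each round, starting from at most $H/\epsilon+2\|\lambda\|$. Also
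$$\|\log\pi^+-\log\pi_\lambda\|_\infty\le2\|U^\pi-U_\lambda\|_\infty/\tau .$$
All queried prices lie within $\mathrm{poly}(\kappa E)$ of $\lambda_0$. Thus $\tilde O(H)$ rounds give each gradient to the accuracy required by Lemma 5. Another $\tilde O(H)$ rounds give a final policy whose objective is within $1/4$ of $\Phi(\pi_\lambda)$. This proves item 2. ∎

### B.6 Proof of Corollary 2

Apply Theorem 1 with $\alpha=L/2$. The gap exceeds $\epsilon$ for every $T\ge1$ below a small constant multiple of $\min\{m,\kappa,(\kappa E^2)^{1/3}\}$. It also exceeds $\epsilon$ for $T=1$ under the stated conditions on $m$ and $\kappa$. This proves the lower bound.

For the upper bound, use the best of three methods.

- The prices $0,e_1,\dots,e_m$ reveal $r$ and $g$ in $m+1$ rounds.
- Frank–Wolfe on the occupancy polytope has gap at most $2C_f/(k+2)$ after $k$ iterations, where $C_f$ is the curvature constant (Jaggi, 2013, Theorem 1). Here $C_f\le4LmH^2$ and each iteration takes two rounds, so $O(\kappa)$ rounds suffice.
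- Theorem 2 gives $\tilde O((\kappa E^2)^{1/3})$ rounds. ∎

## C Some Useful Lemmas

**Lemma 6.** Any system of $k$ homogeneous linear equations has a solution in $[-1,1]^d$ with at most $k$ coordinates outside $\{-1,1\}$.

*Proof.* Take a vertex of the polytope of solutions in the cube. If more than $k$ coordinates were fractional, a nonzero solution would be supported on them. Moving along it in both directions would contradict extremality. ∎

**Lemma 7.** Let $M,M'\succeq I$, $W\succeq0$, and $\eta>0$ satisfy
$$M'\preceq(1+\eta)M+W,\qquad M\preceq(1+\eta)M'+W.$$
If $C\approx_cM$, then some $C'\approx_{c(1+2\eta)}M'$ has $\operatorname{rank}(C'-C)\le2\operatorname{tr}W/\eta$.

*Proof.* Put $c'=c(1+2\eta)$. There is a subspace of codimension $k\le\operatorname{tr}W/\eta$ on which $W\preceq\eta I$ as quadratic forms. On this subspace, $M'\approx_{c'}C$.

Write $C^{-1/2}M'C^{-1/2}=\sum_i\nu_ie_ie_i^\top$ with orthonormal $e_i$. By Courant–Fischer, at most $2k$ eigenvalues lie outside $[1/c',c']$. Take
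$$C'=C+\sum_{i:\ \nu_i\notin[1/c',c']}(\nu_i-1)\,C^{1/2}e_ie_i^\top C^{1/2}.\qquad∎$$
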